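# RECURSIVE SELF-TUNING CONTROL WITH VANISHING EXPLORATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Borkar's recursive self-tuning scheme for irreducible finite Markov chains with a compact control space explores with a fixed probability and is only $\varepsilon$-optimal. We determine how fast this probability may be sent to zero. The models considered are identifiable and analytic in the parameter near its true value, an interior point. A nonincreasing exploration schedule keeps the true parameter locally attracting in every such model if and only if it decays more slowly than every power of the accumulated step size. If it also tends to zero, then the scheme, started near the true parameter with small steps, is exactly optimal with high probability. No Lyapunov function is assumed and the Fisher information may be singular. Every other nonincreasing schedule fails almost surely, for small steps, in a polynomial model with two states.

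*Key words and phrases*: adaptive control, self-tuning control, stochastic approximation, exploration, subanalytic functions.

**1. Introduction.** A self-tuning controller [14] estimates the unknown parameter and acts as though the estimate were correct. It may then fail to identify the system [3], and randomizing the control is a classical remedy [4], [6]. Recursive schemes were given by El Fattah [9] and Borkar [2]. Borkar takes one gradient step on the log-likelihood and one step of relative value iteration per observation, and uses a random control with a fixed probability. He proves $\varepsilon$-optimality, assuming that the gradient flows of all sufficiently randomized strategies have a common Lyapunov function. His example for this assumption is the affine model.

Exact optimality calls for an exploration probability that tends to zero. How fast may it do so? One expects that it need only supply enough information. But the likelihood climbed by a recursive estimator changes with the control, and the control changes with the estimate. We show that with a continuum of controls this feedback can push the estimate away from the truth. Exploration is then needed for stability as well.

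For identifiable analytic models we find the exact requirement. Let $t_n$ be the sum of the first $n$ step sizes, and let the exploration probability be $\varepsilon(t_n)$, with $\varepsilon$ nonincreasing. An interior true parameter is locally attracting in all such models if and only if

$$t^\gamma\varepsilon(t)\to\infty\qquad\text{for every }\gamma>0. \tag{1.1}$$

Each model tolerates some power decay, but no power serves all models. With steps proportional to $1/n$, even an exploration probability of order $(\ln n)^{-\gamma}$ is too small for some model. Our positive results are local: the initial estimate must be near the true parameter and the steps must be small.

The difficulty lies in models with singular Fisher information. The Łojasiewicz inequality gives stability and convergence for a single analytic or subanalytic objective [1], [17], [12], but here there are infinitely many objectives and none of them need decrease. We construct a gradient flow which leaves the true parameter almost radially and conserves finitely many prescribed bounded subanalytic functions up to a Hölder error (Theorem 2.1). Conserving the ratios of the generators of an ideal then deals with all controls at once.

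The closest constructions known to us are those of functions whose gradients are tangent to finitely many subspaces [11] or to the strata of a stratification [8]. We borrow from this work the idea of correcting a function one stratum at a time. The use of the preparation theorem to lift vector fields comes from Lipschitz stratification theory [15], [18]. The additional point here is to obtain approximate conservation with a field that is a gradient.

Section 2 describes the scheme and states the geometric theorem. Section 3 proves convergence of the estimates. Section 4 proves optimality and the necessity of (1.1). The geometric theorem is proved in an appendix.

**2. Preliminaries.** The chain $X_n$ has state space $S=\{1,\dots,d\}$, controls $u_n$ in a compact metric space $D$, and continuous transition probabilities $p(i,j,u,\theta)$. The parameter ranges over a compact convex set $A\subset\mathbb R^m$. Its true value $\theta_0$ is an interior point, and we take $\theta_0=0$. As in [2], the chain is irreducible under every stationary strategy. The running cost $k(i,u)$ is continuous, and $\beta$ is the optimal average cost under $\theta_0$. We assume:

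(H1) For each $\theta\ne\theta_0$ there are $i,j,u$ with $p(i,j,u,\theta)\neq p(i,j,u,\theta_0)$.

(H2) Near $\theta_0$ we have $p(i,j,u,\theta)=p(i,j,u,\theta_0)\exp \ell_{ij}(u,\theta)$, where $\ell_{ij}$ is real and $\ell_{ij}(u,\theta_0)=0$. For some complex neighbourhood $\mathcal U$ of $\theta_0$, the function $\ell_{ij}$ extends continuously to $D\times\mathcal U$ and holomorphically in $\theta$.

(H1) is the identifiability condition of [2]. (H2) holds, for instance, if $D$ is a compact subset of a Euclidean space and each $p(i,j,\cdot,\cdot)$ is either identically zero, or positive and analytic on a neighbourhood of $D\times A$.

The steps $a(n)\in(0,1)$ decrease, and

$$t_n=\sum_{l<n}a(l)\to\infty,\qquad \sigma^2=\sum_n a(n)^2<\infty .$$

The recursions of [2] are

$$\theta(n+1)=\theta(n)+a(n)\,G(X_n,X_{n+1},u_n,\theta(n)), \tag{2.1}$$

$$h_{n+1}(i)=h_n(i)+a(n)\Big[\min_u\Big(k(i,u)+\sum_jp(i,j,u,[\theta(n)])h_n(j)\Big)-h_n(i)-h_n(1)\Big]. \tag{2.2}$$

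Here $G=\nabla_\theta\ln p$ on $A$. Outside $A$ it includes a penalty term, of which we use only that $|G|\le C(1+|\theta|)$. The map $\theta\mapsto[\theta]$ fixes $A$ and sends other points to its boundary. The *greedy control* $u_n^*$ attains the minimum in (2.2) for $i=X_n$.

Fix a probability measure $\psi$ on $D$ with full support. A *schedule* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$. With probability $\varepsilon(t_n)$ the control $u_n$ is drawn from $\psi$, and otherwise $u_n=u_n^*$. Constant schedules give the scheme of [2]. Let $\mathcal F_n$ be the history up to and including $X_n$, before $u_n$ is chosen. The letters $c,C$ denote positive constants which may change from line to line.

"Definable" will mean globally subanalytic [7]. This class contains the restrictions of analytic functions to closed balls. It is closed under algebraic operations, composition, differentiation and taking distances to definable sets. A statement holds at *generic* points if it holds outside a nowhere dense definable set. Definable functions are analytic at generic points. A definable function given on a subset is extended by the value $1$.

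A *gauge* is a finite set $H$ of bounded positive definable functions. It *freezes* a bounded definable function $\phi$ if it contains $M+\phi$ and $M-\phi$ for some $M>\sup|\phi|$. Vector functions are frozen componentwise.

THEOREM 2.1. *For every gauge $H$ on $\mathbb R^m$ there are $c,C>0$ and a function $V$ with Lipschitz gradient near $0$ such that $V(0)=0$, $|\nabla V(x)-x|\le C|x|^{1+c}$, and, at generic points near $0$,*

$$-C|x|^c\le\langle\nabla V(x),\nabla\ln f(x)\rangle\le C,\qquad f\in H.$$

*In particular, $\langle\nabla V,\nabla\phi\rangle=O(|x|^c)$ at these points for every $\phi$ frozen by $H$.*

**3. Convergence of parameter estimates.** Put

$$g_{ij}(u,\theta)=\sqrt{p(i,j,u,\theta_0)}\,\big(e^{\ell_{ij}(u,\theta)}-1\big),\qquad \chi_i(u,\theta)=\sum_jg_{ij}(u,\theta)^2,$$

$$q_i(\theta)=\int\chi_i(u,\theta)\,\psi(du),\qquad q=\sum_iq_i.$$

The mean of $G$ in state $i$ under control $u$ is $\overline G_i=\sum_jp(i,j,u,\theta_0)\nabla\ell_{ij}$. Differentiating the identity $\sum_jp(i,j,u,\theta)=1$ gives

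$$\overline G_i(u,\theta)=-\sum_je^{-\ell_{ij}}g_{ij}\nabla g_{ij}. \tag{3.1}$$

LEMMA 3.1. *There are $c_0,c,C>0$, $L\ge2$ and a function $V$ with Lipschitz gradient such that, near $0$, we have $\frac12|\theta|^2\le2V(\theta)\le2|\theta|^2$, $q(\theta)\ge c|\theta|^L$, and*

$$\langle\nabla V(\theta),\overline G_i(u,\theta)\rangle\le-\tfrac14\chi_i(u,\theta)+C|\theta|^{c_0}q_i(\theta)\qquad\text{for all } i,u. \tag{3.2}$$

Proof. Fix $i$. Consider the ideal of holomorphic germs at $0$ generated by the averages $\int g_{ij}(u,\cdot)\phi(u)\,\psi(du)$, with $j\in S$ and $\phi$ real and continuous. The ring of germs is Noetherian, so finitely many of these averages, $g_1,\dots,g_N$, generate it. Put $Q_i=(\sum_l g_l^2)^{1/2}$ at real points. The Cauchy–Schwarz inequality gives $Q_i^2\le Cq_i$.

We use two facts from [10, Ch. II, §D]. First, a locally uniform limit of functions whose germs lie in the ideal has its germ in the ideal. Secondly, there are arbitrarily small closed polydiscs on which every holomorphic $g$ with germ in the ideal equals $\sum c_lg_l$, with $c_l$ holomorphic inside and $\sup|c_l|\le C\sup|g|$.

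Since $\psi$ has full support, each $g_{ij}(u,\cdot)$ is a limit of averages. Taking real parts and using Cauchy's estimates, we obtain, near $0$,

$$g_{ij}(u,\theta)=\sum_lc_l(u,\theta)g_l(\theta),\qquad |c_l|+|\nabla c_l|\le C, \tag{3.3}$$

uniformly in $u$. Thus $q_i\asymp Q_i^2$. By (H1), $q>0$ off $0$. The Łojasiewicz inequality for the analytic function $\sum_iQ_i^2$ now gives $q\ge c|\theta|^L$.

States with $Q_i\equiv0$ satisfy (3.2) trivially. Apply Theorem 2.1 to a gauge which, for each remaining state, contains $Q_i/|\theta|$ and freezes the ratios $g_l/Q_i$, all restricted to a small ball. Write $E=\nabla V$. At generic points near $0$,

$$\lambda_i:=\langle E,\nabla\ln Q_i\rangle\ge\langle E,\nabla\ln|\theta|\rangle-C|\theta|^c\ge\tfrac12,\qquad \langle E,\nabla g_l\rangle=\lambda_ig_l+O(|\theta|^cQ_i).$$

Since $E=O(|\theta|)$, (3.3) yields, with $c_0=\min(c,1)$,

$$\langle E,\nabla g_{ij}\rangle=\lambda_ig_{ij}+O(|\theta|^{c_0}Q_i)$$

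uniformly in $u$. Substitute this in (3.1), and use $\frac12\le e^{-\ell_{ij}}\le2$ and $|g_{ij}|\le CQ_i$. This proves (3.2) at generic points, hence at all points near $0$ by continuity. ∎

If the law of the control dominates $\varepsilon\psi$, then averaging (3.2) bounds the drift of $V$ by

$$-\big(\varepsilon/4-C|\theta|^{c_0}\big)q_i(\theta). \tag{3.4}$$

So a common Lyapunov function of the kind postulated in [2] always exists on a ball whose radius is a power of the exploration probability. It remains to show that the estimate can keep up with these shrinking balls.

LEMMA 3.2. *There is $c>0$ such that, under any strategy and given $\mathcal F_n$, each state is visited at one of the times $n,\dots,n+d-1$ with probability at least $c$.*

Proof. Let $B_0$ consist of the given state. Obtain $B_{l+1}$ from $B_l$ by adding the states from which every control leads to $B_l$ with positive probability. By compactness these probabilities are bounded below. If $B_{l+1}=B_l\ne S$, some stationary strategy never enters $B_l$ from outside, contrary to irreducibility. Hence $B_{d-1}=S$. ∎

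THEOREM 3.1. *Each model satisfying* (H1) *and* (H2) *has exponents $\alpha,\gamma>0$ with the following property. If a schedule satisfies $t^\gamma\varepsilon(t)\to\infty$, there are $\varrho,c,C>0$ such that, whenever $|\theta(0)-\theta_0|\le\varrho$ and $\sigma\le\varrho$,*

$$P\big(|\theta(n)-\theta_0|\le C(1+t_n)^{-\alpha}\text{ for all }n\big)\ge1-Ce^{-c/\sigma}.$$

*This holds for every strategy under which the law of $u_n$ given $\mathcal F_n$ dominates $\varepsilon(t_n)\psi$.*

Proof. Take $\alpha=1/(8L)$ and $\gamma=\min(c_0\alpha/2,1/8)$. We first choose $T$ large, so that in particular $\varepsilon(t)\ge(T+t)^{-\gamma}$ for all $t\geq0$. We then take $\sigma$ small depending on $T$. Set

$$\varrho_j=(T+j)^{-\alpha},\qquad \eta_j=(T+j)^{-1/3},\qquad J_j=\{l:j\le t_{ld}<j+1\},\qquad Y_l=2V(\theta(ld)).$$

Because the steps decrease, $a(n)(1+t_n)\le\sigma+\sigma^2\le2\sigma$. It follows that

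$$\sum_{l\in J_j}a(ld)^2\le\frac{C\sigma}{1+j},\qquad \sum_{l\in J_j}a((l+1)d)\ge\frac1{2d}. \tag{3.5}$$

Suppose that $l\in J_j$ and $|\theta(ld)|\le2\varrho_j$. During the next $d$ steps the estimate moves by $O(a(ld))$, and so stays within $3\varrho_j$ of $0$. There the bracket in (3.4) is at least $\frac18(T+j+2)^{-\gamma}$, by the choice of $\gamma$ and $T$. The functions $\nabla V$ and $q_i$ are Lipschitz, so Taylor's formula and Lemma 3.2 give

$$E[Y_{l+1}-Y_l\mid\mathcal F_{ld}]\le-c(T+j)^{-\gamma}a((l+1)d)\,q(\theta(ld))+Ca(ld)^2. \tag{3.6}$$

Also $|Y_{l+1}-Y_l|\le Ca(ld)$. These constants do not depend on $T$.

Centre the increments $Y_{l+1}-Y_l$, $l\in J_j$, replacing them by zero when $|\theta(ld)|>2\varrho_j$. By (3.5) and the maximal Azuma–Hoeffding inequality, their partial sums exceed $\eta_j$ in absolute value with probability at most

$$2\exp\big(-c\eta_j^2(1+j)/\sigma\big)\le2\exp\big(-c_T(1+j)^{1/3}/\sigma\big).$$

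The sum over $j$ is at most $C_Te^{-c_T/\sigma}$. Discard these events. Within $J_j$, the centred increments and the last term of (3.6) then contribute at most $3\eta_j$ between any two indices.

We claim that $Y_l\le\varrho_j^2$ at the first index of each $J_j$. This holds for $j=0$ if $|\theta(0)|\le\varrho_0/2$. Assume it for $j$. The first term on the right of (3.6) is nonpositive. By induction on $l$, therefore, $Y_l\le\varrho_j^2+3\eta_j\le2\varrho_j^2$ and $|\theta(ld)|\le2\varrho_j$ throughout $J_j$. There are two cases.

- If $Y_l\le\varrho_j^2/2$ for some $l\in J_j$, then at the start of $J_{j+1}$ the value is at most $\varrho_j^2/2+3\eta_j\le\varrho_{j+1}^2$.
- Otherwise $q(\theta(ld))\ge c\varrho_j^L$ throughout $J_j$. By (3.5) and (3.6), the total decrease is at least $c(T+j)^{-1/4}-3\eta_j$. For large $T$ this exceeds $\varrho_j^2-\varrho_{j+1}^2$.

The claim follows. Hence $|\theta(n)|\le3\varrho_j$ in all blocks with index in $J_j$, which proves the theorem. ∎

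**4. Optimality.** We first pass from estimates to costs, following [2].

THEOREM 4.1. *If $\varepsilon(t)\to0$, then almost surely on the event $\theta(n)\to\theta_0$,*

$$\frac1n\sum_{l<n}k(X_l,u_l)\to\beta.$$

Proof. Let $h^*$ be the solution of the dynamic programming equation with $h^*(1)=\beta$. Then

$$R(i,u)=k(i,u)+\sum_jp(i,j,u,\theta_0)h^*(j)-h^*(i)-\beta$$

has minimum zero over $u$, for each $i$. Theorem 4.1 of [2] shows that $h_n\to h^*$; its proof uses only that $\theta(n)\to\theta_0$ along the given sample path. Thus $R(X_n,u_n^*)\to0$. Exploratory steps almost surely have density zero, so the averages of $R(X_n,u_n)$ tend to zero. By the martingale strong law, they differ by $o(1)$ from the average cost minus $\beta$. ∎

We now show that (1.1) cannot be weakened. For an odd integer $r\ge3$, let $\mathcal M_r$ be the model with $S=\{1,2\}$, $A=[-\frac18,\frac18]$, $D=[-\frac14,\frac14]$, $\theta_0=0$, and

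$$p(i,1,u,\theta)=\tfrac12+g(u,\theta),\qquad g(u,\theta)=\theta^r(\theta-u),$$

$$k(i,u)=\frac{u^{r+1}}{r+1}+\lambda^rI\{i=1\},\qquad\lambda=1+\frac1{2r}.$$

It satisfies (H1) and (H2), and $\beta=\lambda^r/2$.

THEOREM 4.2. *Suppose that $\liminf_{t\to\infty}t^\gamma\varepsilon(t)<\infty$ for some $\gamma>0$, and let $r>1+1/\gamma$. In $\mathcal M_r$, for all sufficiently small $a(0)$, every $h_0$ and every $\theta(0)\ne\theta_0$, almost surely*

$$\inf_n|\theta(n)-\theta_0|>0,\qquad\liminf_{n\to\infty}\frac1n\sum_{l<n}k(X_l,u_l)>\beta.$$

Proof. By (2.2), $\Delta_n=h_n(1)-h_n(2)$ satisfies $\Delta_{n+1}=(1-a(n))\Delta_n+a(n)\lambda^r$. So $\lambda_n=\Delta_n^{1/r}\to\lambda$. For large $n$, direct minimization gives $u_n^*=\lambda_n[\theta(n)]$.

For $\theta\in A$ the mean of $G$ is $-g\,\partial_\theta g/(\frac14-g^2)$. This is $O(|\theta|^{2r-1})$ for every $u$. At $u=\lambda_n\theta$, however,

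$$-g\,\partial_\theta g=(\lambda_n-1)(r+1-r\lambda_n)\,\theta^{2r+1},$$

and the coefficient tends to $1/(4r)>0$. Thus the greedy control repels the estimate from $0$.

We have $|G|\le C|\theta|$ everywhere. For small $a(0)$, therefore, $\Lambda_n=\ln(1/|\theta(n)|)$ is finite and has increments at most $1$ in absolute value. Moreover,

$$\Lambda_{n+1}-\Lambda_n=a(n)d_n+\xi_n,\qquad d_n=-E[G\mid\mathcal F_n]/\theta(n),$$

where $\xi_n$ is the sum of a martingale difference of size $O(a(n))$ and a term $O(a(n)^2)$. Hence $\sum\xi_n$ converges almost surely. Let $M$ bound its sums over all intervals of indices. Since $\varepsilon(t)\to0$, there is $n_0$ such that

$$d_n\le\theta(n)^{2r-2}\big(C\varepsilon(t_n)-c\,\theta(n)^2\big)\qquad\text{if }n\ge n_0,\ \Lambda_n\ge\ln8. \tag{4.1}$$

For large $n$ put $B=\ln(1+t_n)/(2r-2)$, so that $B\ge\max(\Lambda_{n_0},\ln 8)$. After the last time $l\le n$ at which $\Lambda_l\le B$, and up to time $n$, the drift is at most $C/(1+t_n)$. Consequently

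$$\Lambda_n\le\frac{\ln(1+t_n)}{2r-2}+M+C. \tag{4.2}$$

There are arbitrarily large $n$ with $\varepsilon(t_n)\le Ct_n^{-\gamma}$. For such an $n$, (4.1) and the monotonicity of $\varepsilon$ show that $d_l\le0$ whenever $l\ge n$ and

$$\ln8\le\Lambda_l\le B_1:=\tfrac\gamma2\ln t_n-C.$$

Put $B_0=\max(\Lambda_n,\ln8)$. Since $\gamma>1/(r-1)$, (4.2) lets us choose $n$ with $B_1>B_0+M+2$. An excursion above $B_0$ starts below $B_0+1$ and has nonpositive drift until it reaches $B_1$. It therefore never exceeds $B_0+M+1$. Thus $\sup_l\Lambda_l<\infty$, which is the first assertion.

It follows that $|u_l^*|$ is eventually bounded away from zero. Greedy steps have density one, and under $\theta_0$ the states $X_1,X_2,\dots$ are independent and uniform. The second assertion follows from the form of $k$. ∎

Call $\theta_0$ *locally attracting* if $P(\theta(n)\to\theta_0)\to1$ as $\sigma\to0$, uniformly for $\theta(0)$ in some neighbourhood of $\theta_0$. Theorems 3.1, 4.1 and 4.2 combine as follows.

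COROLLARY 4.1. *A schedule makes $\theta_0$ locally attracting in every model of Section 2 if and only if it satisfies* (1.1). *If it satisfies* (1.1) *and tends to zero, then in each such model the scheme, started sufficiently near $\theta_0$ with $\sigma$ sufficiently small, has average cost $\beta$ with probability at least $1-Ce^{-c/\sigma}$.*

For example, $\varepsilon(t)=1/\ln(3+t)$ serves all these models. We have not determined the best exponent $\gamma$ for an individual model, nor treated a true parameter on the boundary of $A$.

**Appendix.** We prove Theorem 2.1 through four lemmas. Besides the basic properties of definable sets [7], we use the preparation theorem [13], [15], in its form for finite families [5]:

(P) *Given finitely many definable functions of $(z,s)\in\mathbb R^n\times\mathbb R$, the complement of a nowhere dense definable set splits into finitely many open definable pieces as follows. On each piece there is a definable centre $\vartheta(z)$, with $t=|s-\vartheta(z)|>0$, such that each function is either zero or equal to $\pm\mu_0\,\Phi(\mu_1,\dots,\mu_l)$. Here $\mu_i=a_i(z)t^{q_i}$, with $a_i>0$ definable and $q_i\in\mathbb Q$. The monomials $\mu_1,\dots,\mu_l$ are bounded, and $\Phi$ is analytic and positive near the closure of their range.*

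We may arrange that on each piece either $\vartheta=0$ or $|\vartheta|/2<|s|<2|\vartheta|$. Indeed, where $|s|<|\vartheta|/2$ write $t=|\vartheta|(1-s/\vartheta)$, and where $|s|>2|\vartheta|$ write $t=|s|(1-\vartheta/s)$. After subdividing by signs, both give representations of the same kind with centre $0$.

LEMMA A.1. *Given finitely many definable functions $f$ and an integer $N$, there is a closed nowhere dense definable set $Z$ off which they are analytic and*

$$|\nabla^lf|\le C|f|\,\operatorname{dist}(\cdot,Z)^{-l},\qquad l\le N.$$

Proof. By (P), $|\partial_sf|\le C|f|/t$, and $t$ is at least the distance to the graph of $\vartheta$. Take each coordinate in turn as $s$, and put the closures of these graphs and of the exceptional sets in $Z$. This proves the case $l=1$. Apply that case to the partial derivatives of $f$ for the rest. ∎

Write $\partial_v$ for the derivative along $v$. For $0<\eta\le1$, call a vector $v$ at a generic point *$\eta$-monotone* for $H$ if

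$$-\eta\le\partial_v\ln f\le K,\qquad f\in H.$$

The constant $K$ is suppressed: constants in a conclusion, including its $K$, may depend on the $K$ of the hypothesis. The condition is convex in $v$. It implies $\partial_v\phi=O(\eta)$ for every frozen $\phi$.

Given positive functions $r_i(z)$, define, for $t>0$,

$$\kappa_i=\frac{1}{t/r_i+r_i/t},\qquad w_i(z,t)=\frac{\kappa_i}{\sum_j\kappa_j}.$$

LEMMA A.2. *For a gauge $H$ on $\mathbb R^n\times\mathbb R$ there are $c>0$, a gauge $H_1$ on $\mathbb R^n$ and finitely many positive definable functions $r_i$ with the following property. At generic $(z,s)$, every vector $v$ at $z$ which is $\eta$-monotone for $H_1$ satisfies $\partial_v\ln r_i=O(1)$, and has a lift $(v,\dot s)$ which is $O(\eta^c)$-monotone for $H$, with*

$$\dot s/s=\sum_iw_i(z,|s|)\,\partial_v\ln r_i+O(\eta^c). \tag{A.1}$$

Proof. Apply (P) to $H$. All the monomials, including $\mu_0$, are bounded on their pieces. It suffices to find a lift along which each monomial $\mu$ of the given piece satisfies

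$$-C\eta\le\partial\ln\mu\le C,\qquad\partial\mu=O(\eta^c). \tag{A.2}$$

Monomials of exponent zero are put in $H_1$ and frozen. Write each other monomial as $M(t/r(z))^q$, where the constant $M$ is a bound for it. Then $t\le r$ if $q>0$, and $t\ge r$ if $q<0$. Let the list $(r_i)$ consist of all these functions $r$, the nonzero functions $|\vartheta|$, and the constant $1$. Let $H_1$ also contain and freeze every $\min(1,r_j/r_i)$. Then $\nu_i=\partial_v\ln r_i$ is bounded, and

$$\nu_j\ge\nu_i-\eta,\qquad (r_j/r_i)|\nu_i-\nu_j|\le C\eta\qquad\text{if }r_j\le r_i.$$

Put $\nu(t)=\sum_jw_j(z,t)\nu_j$. If $t\le r_i<r_j$, then $w_j\le2r_i/r_j$. Together with the symmetric observation, this gives

$$\nu(t)\ge\nu_i-C\eta\ \text{ if }t\le r_i,\qquad\nu(t)\le\nu_i+C\eta\ \text{ if }t\ge r_i. \tag{A.3}$$

Also $\kappa_iw_j\le\min(\kappa_i,\kappa_j)\le\min(r_i/r_j,r_j/r_i)^{1/2}$. Since the $\nu_j$ are bounded,

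$$\kappa_i\,|\nu(t)-\nu_i|\le C\eta^{1/2}. \tag{A.4}$$

Choose the lift for which $\dot t=\nu(t)t$. For $\mu=M(t/r_i)^q$ we have $\partial\ln\mu=q(\nu(t)-\nu_i)$ and $\mu\le C\kappa_i^{|q|}$. So (A.2) follows from (A.3) and (A.4).

If $\vartheta=0$, then (A.1) is exact. Otherwise let $r_i=|\vartheta|\asymp|s|$. Then $\dot s=\nu_is+(\nu(t)-\nu_i)(s-\vartheta)$ and $t\le3r_i$. Applying (A.4) at $t$ and at $|s|$ proves (A.1). ∎

LEMMA A.3. *Let $\Pi$ be a definable submersion from an open subset of $\mathbb R^m$ to $\mathbb R^n$, and let $H$ be a gauge on its domain. There are $c>0$ and a gauge on $\mathbb R^n$ such that, at generic $x$, each $\eta$-monotone vector at $\Pi(x)$ is the image of an $O(\eta^c)$-monotone vector at $x$.*

Proof. Up to a nowhere dense set, the domain is a finite union of open definable sets on each of which $\Pi$, completed by $m-n$ coordinate functions, is a diffeomorphism. Apply Lemma A.2 $m-n$ times in each of these charts, and take the union of the resulting gauges. ∎

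From now on all estimates concern small $|x|$, and $o^*(g)$ means $O(|x|^cg)$ for some $c>0$.

LEMMA A.4. *Let $Y\ni0$ be a compact definable subset of $\mathbb R^m$ of dimension less than $m$, and put $\delta=\operatorname{dist}(\cdot,Y)$. For every gauge $H$ and every $N\ge2$, there is a function $U$ near $0$, of class $C^1$ and of class $C^N$ off $Y$, such that:*

(i) *$\nabla U=x+o^*(|x|)$, and $|\nabla^lU|\le C\delta^{2-l}$ off $Y$ for $2\le l\le N$;*

(ii) *at generic $x$ the vector $\nabla U(x)$ is admissible, meaning that it differs by $o^*(\delta)$ from a vector which is $o^*(1)$-monotone for $H$.*

Proof. Suppose first that $Y$ is finite, so that $\delta=|x|$ near $0$. Take $U=|x|^2/2$. Enlarge $H$ to freeze $x/|x|$, and apply Lemma A.3 to $\Pi(x)=|x|$. By Puiseux expansion, a bounded positive definable function of $s>0$ satisfies $sf'/f=q+O(s^c)$ with $q\ge0$. So the vector $\dot s=s$ is $O(s^c)$-monotone. Its lift equals $x+o^*(|x|)$, because $x/|x|$ is frozen. This proves (ii).

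Let $\dim Y=j\ge1$. Sort the points of $Y$ by the coordinate $j$-plane onto which their tangent plane projects best, and use cell decomposition. This writes $Y$ as the disjoint union of a set of smaller dimension and $p$ graphs. In permuted coordinates, each graph has the form $\Gamma=\{(z,\varphi(z)):z\in O\}$, with $O$ open and $\varphi$ analytic with bounded derivative. We use induction on $(j,p)$ in lexicographic order, for all $H$ and $N$ simultaneously. Fix one graph $\Gamma$ and identify it with $O$.

*Step 1: admissible vectors near $\Gamma$.* Consider the open definable set of points $x\notin Y$ near which the nearest point $y=\pi(x)$ of $Y$ is unique and lies in $\Gamma$, and $(\pi,\delta)$ is a submersion into $\Gamma\times\mathbb R$. Put $\mathbf n=x-\pi(x)$ and enlarge $H$ to freeze $\mathbf n/\delta$. Apply Lemma A.3 to $(\pi,\delta)$, and then Lemma A.2. We obtain a gauge $H_1$ and functions $r_i$ on $\Gamma$.

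At a generic $x$ of this open set, if $v\in T_y\Gamma$ is $o^*(1)$-monotone for $H_1$, then

$$v+\Big(\sum_iw_i(y,\delta)\,\partial_v\ln r_i\Big)\mathbf n\quad\text{is admissible.} \tag{A.5}$$

Indeed, the lift $w$ supplied by the two lemmas satisfies $w=v+\partial_w\mathbf n$, and $\partial_w\mathbf n=(\partial_w\ln\delta)\mathbf n+o^*(\delta)$.

*Step 2: the inductive hypothesis.* Apply Lemma A.1, with order $N+3$, to the first derivatives of $\varphi$, the $r_i$ and the members of $H_1$. Enlarge $Z$ to contain $\partial O$ and the projections of $0$ and of $\Gamma\cap\overline{Y\setminus\Gamma}$, keeping it closed and nowhere dense. Let $\Sigma$ be the part of $\Gamma$ over $O\setminus Z$, and put

$$Y_0=Y\setminus\Sigma,\qquad\rho=\operatorname{dist}(\cdot,Y_0).$$

The set $Y_0$ is compact, contains $0$, and precedes $Y$ in the induction. In particular $\rho\le|x|$.

A shortest segment from $z\in O\setminus Z$ to $Z$ lifts to a path of comparable length ending in $Y_0$. Hence $\operatorname{dist}(z,Z)\ge c\rho(y)$ for $y=(z,\varphi(z))$. After rescaling by $\rho(y)$, the set $Y$ near $y\in\Sigma$ is therefore a single graph with uniformly bounded derivatives. So on a tube $\mathcal T=\{\operatorname{dist}(\cdot,\Sigma)<c\rho\}$ the projection $\pi$ is analytic, $\delta=|\mathbf n|$, and $\mathcal T\setminus\Sigma$ lies in the open set of Step 1. On $\mathcal T$ we have

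$$|\nabla^l\mathbf n|\le C\rho^{1-l},\qquad|\nabla^l(\ln r_i\circ\pi)|\le C\rho^{-l},\qquad1\le l\le N+2. \tag{A.6}$$

Moreover, adding a tangent vector of size $o^*(\rho)$ preserves $o^*(1)$-monotonicity for $H_1$ on $\Sigma$.

Let $H_0$ contain $H$, the function $\min(\rho,1)$ off $Y_0$, and $f\circ\pi$ on $\mathcal T$ for $f\in H_1$. Let it also freeze, on $\mathcal T$, the bounded definable functions

$$\mathbf n/\rho,\qquad\rho^{l-1}\nabla^l\mathbf n,\qquad\rho^l\nabla^l(\ln r_i\circ\pi),\qquad 1\le l\le N+1.$$

The inductive hypothesis for $(Y_0,H_0,N+2)$ gives a function $U_0$. Put $E=\nabla U_0$. For some $c_1>0$ and $\eta=|x|^{c_1}$, we have at generic points

$$E=w+O(\eta^2\rho),\qquad w\text{ is }O(\eta^2)\text{-monotone for }H_0. \tag{A.7}$$

*Step 3: the form of $E$ near $\Sigma$.* On $\mathcal T$ put

$$v=\partial_E\pi\in T_y\Sigma,\qquad F=\partial_E\mathbf n,\qquad\nu_i=\partial_E(\ln r_i\circ\pi),$$

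so that $E=v+F$. We claim that

$$|\nabla^lF|\le C\rho^{1-l},\qquad|\nabla^l\nu_i|\le C\rho^{-l},\qquad0\le l\le N+1. \tag{A.8}$$

In Leibniz's formula for $\nabla^lF$, the terms in which $E$ is differentiated are bounded by (A.6) and by (i) for $U_0$. The remaining term is $\partial_E\nabla^l\mathbf n$. It is $O(\rho^{1-l})$ by (A.7), since $\rho^{l-1}\nabla^l\mathbf n$ is frozen and $\partial_w\ln\rho=O(1)$. The same argument applies to $\nu_i$, with Lemma A.2 supplying the case $l=0$. The bounds extend from generic points by continuity.

Since $\mathbf n/\rho$ is frozen, at generic points

$$F=(\partial_w\ln\rho)\,\mathbf n+O(\eta^2\rho). \tag{A.9}$$

Let $b=F|_\Sigma$, which is the normal component of $E$. By (A.9) and continuity, $b=O(\eta^2\rho)$. Its second derivatives are $O(1/\rho)$, so Taylor's formula at distance $\eta\rho$ shows that its first derivatives are $O(\eta)$.

Let $F'(y)$ be the differential of $F$ at $y\in\Sigma$, and let $e$ be a unit normal there. Compare (A.9) with the Taylor expansion of $F$ at the point $y+\eta\rho(y)e$. We find that $F'(y)e$ lies within $O(\eta)$ of $\mathbb Re$. Apply this to an orthonormal basis of normals and to their normalized pairwise sums. It follows that $F'(y)e=\nu_0(y)e+O(\eta)$, where

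$$\nu_0(y)=\operatorname{tr}\big(P_y^\perp F'(y)\big)/(m-j)$$

and $P_y^\perp$ is the normal projection. By (A.6) and (A.8), $|\nabla^l\nu_0|\le C\rho^{-l}$ for $l\le N$. Taylor's formula now gives, for $\delta=O(\eta\rho)$,

$$E(x)=v(x)+b(y)+\nu_0(y)\mathbf n+O(\eta\delta). \tag{A.10}$$

*Step 4: the correction.* Let $\tilde\rho$ be a regularized distance to $Y_0$, that is, a smooth function off $Y_0$ with $\tilde\rho\asymp\rho$ and $|\nabla^l\tilde\rho|\le C_l\rho^{1-l}$ [16, Ch. VI]. Put $\omega(y)=|y|^{c_1}\tilde\rho(y)\asymp\eta\rho$. Choose a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\nu(y,s)=\sum_iw_i(y,s)\nu_i(y)$, define on $\mathcal T$

$$W_1=\zeta\Big(\frac{\delta}{\omega(y)}\Big)\langle b(y),\mathbf n\rangle,\qquad W_2=-\int_\delta^\infty\zeta\Big(\frac{s}{\omega(y)}\Big)\big(\nu(y,s)-\nu_0(y)\big)s\,ds.$$

Extend both by zero, and set $U=U_0-W_1+W_2$.

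The weights $w_i$ have bounded derivatives of every order as functions of $\ln s$ and the $\ln r_j$. So the coefficient of $s\,ds$ in $W_2$ remains bounded when up to $N$ of the operations $\rho\nabla_y$ and $s\partial_s$ are applied to it. Also $|\nabla^l\delta|\le C\delta^{1-l}$, and $b=O(\eta\delta)$ wherever $\delta\ge\omega$. The chain rule therefore gives

$$|\nabla^lW_1|+|\nabla^lW_2|\le C\delta^{2-l},\qquad2\le l\le N.$$

On $\{\delta\le2\omega\}$, writing $\zeta=\zeta(\delta/\omega)$, it also gives

$$\nabla W_1=b(y)+O(\eta\delta),\qquad\nabla W_2=\zeta\,(\nu(y,\delta)-\nu_0(y))\,\mathbf n+\tau, \tag{A.11}$$

where $\tau$ comes from differentiating in $y$. Thus $\tau\in T_y\Sigma$ and $\tau=O(\omega^2/\rho)=O(\eta^2\rho)$.

These gradients are continuous across $\Sigma$. Both corrections are $O(\rho^2)$ and their gradients are $O(\eta\rho)$. Hence $U$ is $C^1$, also across $Y_0$, and satisfies (i).

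*Step 5: admissibility.* Outside $\{x\in\mathcal T:\delta\le2\omega\}$ we have $\nabla U=E$ and $\delta\ge c\eta\rho$. There (A.7) proves (ii). Inside this set, (A.10) and (A.11) give

$$\nabla U=\zeta\,\big[v+\tau+\nu(y,\delta)\mathbf n\big]+(1-\zeta)\big[v+\tau+\nu_0(y)\mathbf n\big]+O(\eta\delta).$$

Consider the first bracket. By (A.7) and Step 2, the tangent vector $v+\tau$ is $o^*(1)$-monotone for $H_1$. By (A.6) and (A.8),

$$\partial_{v+\tau}\ln r_i=\nu_i(x)+O(\eta^2)=\nu_i(y)+O(\eta).$$

So the first bracket is admissible by (A.5).

The second bracket matters only when $\delta\ge\omega$. Then $\eta^2\rho=O(\eta\delta)$, and (A.10) and (A.7) show that it equals $w+O(\eta\delta)$. It too is admissible, since $H\subset H_0$. Convexity completes the proof of (ii). ∎

Proof of Theorem 2.1. Apply Lemma A.1 to $H$. Let $Y$ consist of $0$ and the part of $Z$ in the closed unit ball, so that $|\nabla\ln f|\le C/\delta$ near $0$ for $f\in H$. Take $U$ from Lemma A.4 with $N=2$, and put $V=U-U(0)$.

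The error $o^*(\delta)$ in (ii) changes the derivative of $\ln f$ by $o^*(1)$, which gives the asserted inequalities. Finally, $\nabla V$ is continuous and has bounded derivative off $Y$. Almost every segment meets $Y$ in finitely many points, so $\nabla V$ is Lipschitz. ∎
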